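\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate,url}
\usepackage[round]{natbib}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\f}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Martingale Characterization\\
for q-Learning in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{JZ23,JZerr} identify the value function and the q-function of a
stochastic policy by one martingale condition, on-policy or off-policy, and
deduce that a policy equal to the Gibbs measure of its q-function is optimal.
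We prove this theorem from It\^o's formula, Fatou's lemma, the usual moment
bound for diffusions, and the inequality $\log z\le z-1$. The proof uses no
theorem on martingales of finite variation, no uniqueness theory for partial
differential equations, and no policy improvement theorem. For identification
it needs only a local martingale, on one arbitrary sampling grid. We also show
that the converse, as originally worded, omits an integrability condition: the
process is always a local martingale, and is a martingale under polynomial
growth, but in general it can fail to be integrable.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for controlled diffusions has been built up in
several stages. \citet{WZZ20} model exploration by entropy-regularized
stochastic policies. \citet{JZ22a,JZ22b} express policy evaluation and policy
gradient through martingale conditions. \citet{JZ23} introduce the
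\emph{q-function}, which measures the rate at which an action gains over a
given policy. Their central result, Theorem~7, says that the value function and
the q-function are the only suitably normalized pair that makes a certain
observable process a martingale. Because actions drawn independently at every
instant do not form a measurable process, an erratum \citep{JZerr} restates and
reproves the result for actions drawn on a time grid, following \citet{JOZ25}.
We write JZ for the paper with this correction.

The proof in JZ answers three questions, each with its own tools. First, why is
the candidate q-function determined by the candidate value function? JZ use the
fact that a continuous martingale of finite variation is constant, then
Lebesgue's differentiation theorem, and then a contradiction on a specially
chosen grid. Second, why is the candidate value function the true one? JZ use
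uniqueness for the Feynman--Kac partial differential equation (PDE), taken from
the theory of viscosity solutions. Third, why is a Gibbs policy optimal? JZ use
their policy improvement theorem, which rests on an entropy maximization lemma
and on the exploratory Hamilton--Jacobi--Bellman (HJB) equation.

The characterization has since been carried over to many models, such as
jump-diffusions \citep{GLZ24}. The later proofs known to us keep the
finite-variation step; see \citet[Theorem~24]{Liu26},
\citet[Theorem~4.5]{BMY26} and \citet[Theorem~5.2]{ABCP26}. The last of these
papers replaces the PDE by martingale representation and uniqueness for a
backward equation. That admits nonsmooth value functions, but requires an
elliptic, uncontrolled diffusion coefficient. In a risk-sensitive model,
\citet{Jia24} refers to JZ for the first question and settles optimality by a
separate verification-type theorem.

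We answer all three questions with one consequence of Fatou's lemma: a process
that has an integrable lower bound, and lies below a local martingale started
at zero, has nonpositive mean. For the first question, we multiply by the
\emph{initial sign} of the error in the q-function and stop when the error
reaches zero. This produces a nonnegative process, which must therefore vanish.
For the other two, we apply It\^o's formula once along the exploratory state
process of an arbitrary policy. The resulting drift is zero for the target
policy and, in the Gibbs case, nonpositive for every policy.
Table~\ref{tab:compare} lists what is removed.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.26\textwidth}}
\toprule
Step & JZ & This paper\\
\midrule
q-function & finite-variation martingales; Lebesgue differentiation;
$\varepsilon$--$\delta$ contradiction on a chosen grid & a sign and Fatou's
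lemma, on any grid\\[2pt]
Value function & Feynman--Kac PDE for the true value function; uniqueness of
its solution & Fatou's lemma\\[2pt]
Optimality & entropy maximization; policy improvement; exploratory HJB equation
& Fatou's lemma and $\log z\le z-1$\\
\bottomrule
\end{tabular}
\caption{Ingredients beyond It\^o's formula and moment bounds, which both
proofs use.}
\label{tab:compare}
\end{table}

Several ideas are borrowed. The It\^o decomposition, the use of the full
support of the first sampled action, and stopping while the error keeps its
sign all occur in JZ. Our change is to multiply by that sign at the outset, so
that the other steps are not needed. The second half of our proof is the
classical verification argument \citep{YZ99,FS06}. The identity behind it is a
form of the performance difference formula; see \citet{KL02} and, in continuous
time, \citet{ZTY23}.

Our statement departs from that of JZ in one place, and it has to. JZ assert
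that the true value function and q-function always yield a \emph{true}
martingale. Their proof appeals to moment bounds for the state, which is valid
when the gradient of the value function grows polynomially.
Proposition~\ref{prop:counter} shows that the assertion is false if no such
condition is imposed. We prove it under that condition, or alternatively under
polynomial growth of the q-function, and we prove the local martingale property
in general. Every other assertion of their Theorem~7 is proved with no added
hypothesis.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:theory} states the
characterizations, Section~\ref{sec:ergodic} treats long-run average rewards,
and Section~\ref{sec:conclusion} contains closing remarks. All proofs are in
the Appendix, and none relies on a result of JZ.

\section{Problem Formulation and Preliminaries}
\label{sec:setup}

We write $A\circ B$ for the inner product of two vectors or matrices, and
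$z^+=\max\{z,0\}$. Polynomial growth is always uniform in time, and
$0\log0=0$. A continuous adapted process $L$ starting at time $t$ is called a
\emph{local martingale} if there are stopping times $\tau_k<T$, increasing to
the horizon $T$, such that each $L_{\cdot\wedge\tau_k}$ is a martingale. Every
continuous martingale on $[t,T]$ qualifies. The class is closed under sums,
under stopping, and under multiplication by bounded variables known at
time~$t$.

\subsection{Exploratory formulation}

Fix $T>0$, a discount rate $\beta\ge0$, a temperature $\gamma\ge0$ and an
action space $\A\subset\R^m$. Statements about Gibbs measures presuppose
$\gamma>0$. The drift $b$, volatility $\sigma$ and running reward $r$ are
defined on $[0,T]\times\R^d\times\A$, with values in $\R^d$, $\R^{d\times n}$
and $\R$. The terminal reward is $h:\R^d\to\R$. The following conditions are
those of JZ.

\begin{assumption}\label{ass}
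The functions $b,\sigma,r,h$ are continuous. Uniformly in $(t,a)$, both $b$ and
$\sigma$ are Lipschitz in $x$ and of linear growth in $x$. The rewards $r$ and
$h$ grow at most polynomially in $(x,a)$.
\end{assumption}

\begin{definition}\label{def:adm}
The set $\Pi$ of \emph{admissible policies} consists of the jointly measurable
families of probability densities $\pi(\cdot|t,x)$ on $\A$ such that
\begin{enumerate}[(i)]
\item each $\pi(\cdot|t,x)$ has support $\A$;
\item in total variation, $\pi(\cdot|t,x)$ is continuous in $(t,x)$ and
uniformly Lipschitz in $x$;
\item the entropy and every moment of $\pi(\cdot|t,x)$ have polynomial growth
in $x$.
\end{enumerate}
\end{definition}

For $\pi\in\Pi$, define the following functions of $(t,x)$:
\[
\tilde b^\pi=\int_\A b\,\pi\dd a,\qquad
\tilde\sigma^\pi=\Big(\int_\A\sigma\sigma^\top\pi\dd a\Big)^{1/2},\qquad
R^\pi=\int_\A(r-\gamma\log\pi)\,\pi\dd a .
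\]
The first two have linear growth and the third has polynomial growth. The
\emph{exploratory state process} solves
\begin{equation}\label{eq:explore}
\dd\tilde X^\pi_s=\tilde b^\pi(s,\tilde X^\pi_s)\dd s
+\tilde\sigma^\pi(s,\tilde X^\pi_s)\dd B_s,\qquad\tilde X^\pi_t=x,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion. As in JZ, we regard the
well-posedness of \eqref{eq:explore} as part of the formulation; our arguments
apply to any weak solution. The \emph{value function} of $\pi$ is
\begin{equation}\label{eq:value}
J(t,x;\pi)=\E\Big[\int_t^Te^{-\beta(s-t)}R^\pi(s,\tilde X^\pi_s)\dd s
+e^{-\beta(T-t)}h(\tilde X^\pi_T)\Big],
\end{equation}
and the optimal value function is $J^*=\sup_{\pi\in\Pi}J(\cdot,\cdot;\pi)$.

\subsection{Discretely sampled processes}

Fix a \emph{behavior policy} $\pi'\in\Pi$, an initial pair
$(t,x)\in[0,T)\times\R^d$ and a grid $t=s_0<s_1<\dots<s_N=T$. Let $W$ be an
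$n$-dimensional Brownian motion, and let $\xi_0,\xi_1,\dots$ be independent
random seeds that are also independent of $W$. At time $s_i$, the seed $\xi_i$
is used to draw an action from $\pi'(\cdot|s_i,X_{s_i})$, and $a_s$ equals this
action for $s\in[s_i,s_{i+1})$. The state follows
\begin{equation}\label{eq:sampled}
\dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s,\qquad X_t=x.
\end{equation}
The filtration $\{\f_s\}$ is the usual augmentation of the one generated by
$W_u$, $u\le s$, and by the $\xi_i$ with $s_i\le s$. In particular, the first
action $a_t$ is $\f_t$-measurable and has density $\pi'(\cdot|t,x)$.

The coefficients of \eqref{eq:explore} and \eqref{eq:sampled} are bounded by
$C(1+|x|)$. Hence the standard moment bound \citep[Section~2.5]{Kry80} gives
\begin{equation}\label{eq:moment}
\E\sup_{t\le s\le T}|X_s|^p+\E\sup_{t\le s\le T}|\tilde X^\pi_s|^p<\infty
\qquad\text{for all }p\ge1.
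\end{equation}

\section{Martingale Characterizations: The Theory}
\label{sec:theory}

\subsection{q-function}

Let $\mathcal V$ be the set of functions in
$C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ with polynomial growth. For
$v\in\mathcal V$, define the continuous function
\begin{equation}\label{eq:q}
q_v=\partial_tv+b\circ\partial_xv
+\tfrac12\sigma\sigma^\top\circ\partial_x^2v-\beta v+r
\qquad\text{on }[0,T)\times\R^d\times\A.
\end{equation}
The \emph{q-function} of $\pi$ is $q_v$ with $v=J(\cdot,\cdot;\pi)$, and the
\emph{optimal q-function} is $q_{J^*}$. Both notions presuppose that the value
function in question is smooth. Identities between q-functions are understood
on $t<T$; they extend to $t=T$ whenever both sides are continuous there.

Throughout this section, $\hat J\in\mathcal V$ and a continuous
$\hat q:[0,T]\times\R^d\times\A\to\R$ are given candidates. Along
\eqref{eq:sampled}, set
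\begin{equation}\label{eq:M}
M_s=e^{-\beta s}\hat J(s,X_s)
+\int_t^se^{-\beta u}(r-\hat q)(u,X_u,a_u)\dd u,\qquad t\le s\le T.
\end{equation}
This process depends on the behavior policy, the initial pair and the grid. The
following condition is used only to pass from local martingales to martingales:
\begin{equation}\label{eq:G}
\partial_x\hat J\text{ has polynomial growth in }x,\quad\text{or}\quad
\hat q\text{ has polynomial growth in }(x,a).\tag{G}
\end{equation}

\begin{theorem}\label{thm:q}\leavevmode
\begin{enumerate}[(i)]
\item If $\hat q=q_{\hat J}$, then $M$ is a local martingale for every behavior
policy, initial pair and grid. Under \eqref{eq:G} it is a martingale on
$[t,T]$.
\item Fix $(t,x)\in[0,T)\times\R^d$. If $M$ is a local martingale for one
behavior policy and one grid, then $\hat q(t,x,a)=q_{\hat J}(t,x,a)$ for all
$a\in\A$.
\end{enumerate}
\end{theorem}

No target policy appears here. The choice $\hat J=J(\cdot,\cdot;\pi)$ gives the
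three characterizations in Theorem~6 of JZ. (That theorem also records the
Feynman--Kac equation, which we neither use nor reprove.)

\subsection{Value function and q-function jointly}

The main result is Theorem~7 of JZ, in the following form.

\begin{theorem}\label{thm:main}
Let $\pi\in\Pi$, and suppose that for all $(t,x)$,
\begin{equation}\label{eq:constraint}
\hat J(T,x)=h(x),\qquad
\int_\A\big[\hat q(t,x,a)-\gamma\log\pi(a|t,x)\big]\pi(a|t,x)\dd a=0.
\end{equation}
\begin{enumerate}[(i)]
\item $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$
if and only if, with $\pi$ as behavior policy, $M$ is a local martingale for
every initial pair and grid.
\item In that case $M$ is a local martingale for every behavior policy, initial
pair and grid.
\item If for each initial pair there are a behavior policy and a grid for which
$M$ is a local martingale (in particular, a martingale), then $\hat J$ and
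$\hat q$ are the value function and the q-function of $\pi$.
\item If these equivalent conditions hold and
$\pi=e^{\hat q/\gamma}\big/\int_\A e^{\hat q/\gamma}\dd a$, then $\pi$ is
optimal and $\hat J=J^*$.
\end{enumerate}
Under \eqref{eq:G}, the word ``local'' may be deleted throughout.
\end{theorem}

Part (iii) assumes less than its counterpart in JZ, which asks for a true
martingale on every grid under a single behavior policy. Here even the grid
$\{t,T\}$, on which only one action is ever drawn, is enough.

\subsection{Optimal q-function}

Theorem~9 of JZ is the special case of a Gibbs target policy.

\begin{corollary}\label{cor:opt}
Suppose that $\hat J(T,\cdot)=h$ and that $\hat\pi=e^{\hat q/\gamma}$ belongs
to $\Pi$.
\begin{enumerate}[(i)]
\item If $\hat J=J^*$ and $\hat q=q_{J^*}$, then $\hat\pi$ is optimal, and $M$
is a local martingale for every behavior policy, initial pair and grid. Under
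\eqref{eq:G} it is a martingale.
\item If for each initial pair $M$ is a local martingale for some behavior
policy and grid, then $\hat J=J^*$ and $\hat q=q_{J^*}$.
\end{enumerate}
\end{corollary}

JZ state only that $\hat\pi$ integrates to one. Its admissibility is implicit
there, because they apply their Theorem~7 to $\hat\pi$ and conclude that it is
the optimal policy.

\subsection{The integrability condition}

\begin{proposition}\label{prop:counter}
There are bounded $b,\sigma,r,h$ satisfying Assumption~\ref{ass}, and a policy
$\pi\in\Pi$, with the following properties. The value function $\hat J$ of
$\pi$ is bounded and lies in $C^{1,2}([0,T]\times\R^d)$. Its q-function
$\hat q$ is continuous, and \eqref{eq:constraint} holds. Nevertheless,
$\E|M_T|=\infty$ for some initial pair and grid, with $\pi$ itself as behavior
policy.
\end{proposition}

So the word ``local'' cannot be deleted unconditionally. The exact condition is
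as follows. By \eqref{eq:moment} and Definition~\ref{def:adm}(iii), the terms
of $M$ involving $\hat J$ and $r$ have integrable suprema. A continuous local
martingale on $[t,T]$ is a martingale precisely when its values at stopping
times are uniformly integrable. Hence, when $\hat q=q_{\hat J}$, the process
$M$ is a martingale if and only if the variables
$\int_t^\tau e^{-\beta u}\hat q(u,X_u,a_u)\dd u$, over stopping times
$\tau\le T$, are uniformly integrable. Growth or integrability conditions on
the candidate q-function are already imposed by \citet{BMY26} and
\citet{ABCP26}. We know of no earlier example showing that some such condition
is needed.

\section{Extension to Ergodic Tasks}
\label{sec:ergodic}

Now let $b,\sigma,r$ and all policies be independent of time, let $\beta=0$,
and start at time $0$. Grids have finitely many points in each bounded
interval, and martingale properties are meant on every finite horizon. The
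\emph{value} of $\pi$ is
\[
V(\pi)=\liminf_{T\to\infty}\frac1T\,\E\int_0^TR^\pi(\tilde X_s^\pi)\dd s .
\]
Following JZ, a function $v\in C^2(\R^d)$ of polynomial growth is a \emph{value
function} of $\pi$, with \emph{q-function} $q=q_v-V(\pi)$, if
$\int_\A(q-\gamma\log\pi)\pi\dd a=0$. Their Theorem~12 then follows from the
finite-horizon results.

\begin{corollary}\label{cor:erg}
Let $\pi$ be admissible, $\hat V\in\R$, $\hat J\in C^2(\R^d)$ of polynomial
growth, and $\hat q$ continuous on $\R^d\times\A$. Suppose that for every $x$,
\begin{equation}\label{eq:erg}
\lim_{T\to\infty}\frac1T\,\E\hat J(\tilde X^\pi_T)=0,\qquad
\int_\A\big[\hat q(x,a)-\gamma\log\pi(a|x)\big]\pi(a|x)\dd a=0,
\end{equation}
and put $M_s=\hat J(X_s)+\int_0^s[(r-\hat q)(X_u,a_u)-\hat V]\dd u$.
\begin{enumerate}[(i)]
\item If $\hat V,\hat J,\hat q$ are the value, a value function and the
q-function of $\pi$, then $M$ is a local martingale for every behavior policy,
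initial state and grid. Under \eqref{eq:G} it is a martingale.
\item Conversely, they are so if for each initial state $M$ is a local
martingale for some behavior policy and grid.
\item If in addition
$\pi=e^{\hat q/\gamma}\big/\int_\A e^{\hat q/\gamma}\dd a$, then
$V(\pi')\le\hat V$ for every admissible $\pi'$ that satisfies the first
condition in \eqref{eq:erg}.
\end{enumerate}
\end{corollary}

The restriction on $\pi'$ in (iii) is used tacitly in JZ when they let
$T\to\infty$ in the proof of their Lemma~11.

\section{Conclusion}
\label{sec:conclusion}

The characterization consists of two separate facts. The martingale condition
is equivalent, up to integrability, to the pointwise identity
$\hat q=q_{\hat J}$, and the first sampled action already detects that
identity. The constraints \eqref{eq:constraint} then make $\hat J$ the value
function, by a direct computation from the definition \eqref{eq:value}. The
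behavior policy enters only the first fact and the target policy only the
second, which explains why the on-policy and off-policy statements have the
same proof.

\appendix
\section*{Appendix. Proofs of Statements}

We use Fatou's lemma in the following standard form.

\begin{lemma}\label{lem:fatou}
Let $Y$ be a continuous process on $[t,T]$ that is bounded below by an
integrable random variable. If $Y\le L$ on $[t,T)$ for a local martingale $L$
with $L_t=0$, then $\E Y_T\le0$.
\end{lemma}

\begin{proof}
Along a localizing sequence, $\E Y_{\tau_k}\le\E L_{\tau_k}=0$ and
$Y_{\tau_k}\to Y_T$. Apply Fatou's lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:q}}

Put $g_u=e^{-\beta u}(q_{\hat J}-\hat q)(u,X_u,a_u)$. It\^o's formula gives,
for $t\le s<T$,
\begin{equation}\label{eq:ito1}
M_s-M_t=\int_t^sg_u\dd u+I_s,\qquad
I_s=\int_t^se^{-\beta u}\,\partial_x\hat J(u,X_u)^\top
\sigma(u,X_u,a_u)\dd W_u,
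\end{equation}
and $I$ is a local martingale.

\medskip\noindent(i) Here $g=0$, so $M$ is a local martingale. If
$\partial_x\hat J$ has polynomial growth, then $I$ is a square-integrable
martingale on $[t,T]$ by \eqref{eq:moment}, and $M=M_t+I$ up to time $T$ by
continuity. If $\hat q$ has polynomial growth, then $\sup_s|M_s|$ is integrable
by \eqref{eq:moment} and Definition~\ref{def:adm}(iii), so $M$ is a martingale
by dominated convergence.

\medskip\noindent(ii) Let $t'=(t+s_1)/2$. The action is constant on $[t,t']$,
so $g$ is continuous there. Let $\tau$ be its first zero in $[t,t']$, with
$\tau=t'$ if there is none. Since $g$ keeps its sign before this stopping time,
\eqref{eq:ito1} yields
\[
\int_t^{s\wedge\tau}|g_u|\dd u
=\operatorname{sgn}(g_t)\,\big(M_{s\wedge\tau}-M_t-I_{s\wedge\tau}\big).
\]
The right side is a local martingale, because $g_t$ is $\f_t$-measurable.
Lemma~\ref{lem:fatou} gives $\E\int_t^\tau|g_u|\dd u\le0$. By continuity the
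integral is positive on $\{g_t\ne0\}$, so $g_t=0$ almost surely. Thus $a_t$
lies almost surely in the set
$\{a\in\A:\hat q(t,x,a)=q_{\hat J}(t,x,a)\}$. This set is closed in $\A$ and
the law of $a_t$ has support $\A$, so the set is all of $\A$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

If $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$,
then $\hat q=q_{\hat J}$ by definition. So Theorem~\ref{thm:q}(i) proves (ii),
including the martingale property under \eqref{eq:G}. Part (i) follows from
(ii) and (iii). It remains to prove (iii) and (iv), and in both of these
Theorem~\ref{thm:q}(ii) gives $\hat q=q_{\hat J}$.

Fix $(t,x)$ with $t<T$ and any $\pi'\in\Pi$. Write $\tilde X=\tilde X^{\pi'}$
and
\[
Y_s=e^{-\beta s}\hat J(s,\tilde X_s)-e^{-\beta t}\hat J(t,x)
+\int_t^se^{-\beta u}R^{\pi'}(u,\tilde X_u)\dd u .
\]
This process is continuous on $[t,T]$, and $\sup_s|Y_s|$ is integrable by
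\eqref{eq:moment}. Since $\hat J(T,\cdot)=h$,
\[
\E Y_T=e^{-\beta t}\big[J(t,x;\pi')-\hat J(t,x)\big].
\]
The generator of $\tilde X$ is the $\pi'$-average of the generators for fixed
actions. By \eqref{eq:q}, the drift of $e^{-\beta s}\hat J(s,\tilde X_s)$ is
therefore $e^{-\beta s}\int_\A(q_{\hat J}-r)\pi'\dd a$, where $q_{\hat J}-r$ is
bounded in $a$. Adding $R^{\pi'}$ and using $q_{\hat J}=\hat q$, we obtain from
It\^o's formula, for $t\le s<T$,
\[
Y_s=L_s+\int_t^se^{-\beta u}D(u,\tilde X_u)\dd u,\qquad
D=\int_\A(\hat q-\gamma\log\pi')\,\pi'\dd a,
\]
where $L$ is a local martingale with $L_t=0$.

\medskip\noindent(iii) Take $\pi'=\pi$. Then $D=0$ by \eqref{eq:constraint},
and Lemma~\ref{lem:fatou} applied to $Y$ and to $-Y$ gives $\E Y_T=0$. So
$\hat J=J(\cdot,\cdot;\pi)$, and $\hat q=q_{\hat J}$ is the q-function of
$\pi$.

\medskip\noindent(iv) Now $\hat q-\gamma\log\pi$ does not depend on $a$, so it
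is zero by \eqref{eq:constraint}. For every $\pi'\in\Pi$, the inequality
$\log z\le z-1$ gives
\[
D=\gamma\int_{\{\pi'>0\}}\pi'\log\frac{\pi}{\pi'}\dd a
\le\gamma\int_{\{\pi'>0\}}(\pi-\pi')\dd a\le0 .
\]
Hence $Y\le L$, and Lemma~\ref{lem:fatou} gives
$J(t,x;\pi')\le\hat J(t,x)=J(t,x;\pi)$. \qed

\subsection*{Proof of Corollary \ref{cor:opt}}

The policy $\hat\pi$ satisfies \eqref{eq:constraint} and is the Gibbs measure
of $\hat q$. So (ii), together with the optimality of $\hat\pi$, is
Theorem~\ref{thm:main}(iii)--(iv) for $\pi=\hat\pi$. In (i) we have
$\hat q=q_{\hat J}$. Theorem~\ref{thm:q}(i) gives the assertions about $M$, and
then the case just treated shows that $\hat\pi$ is optimal. \qed

\subsection*{Proof of Proposition \ref{prop:counter}}

Take $d=n=2$, $T=2$, $\beta=0$, any $\gamma\ge0$, and $\A=[-1,1]$. Write
$x=(z,y)$, $K(z)=e^{z^4}$ and $p(z)=1/(2K(z)^2)$. Let
\[
b=0,\qquad\sigma(t,x,a)=\operatorname{diag}\big((1-t)^+,\,a^+\big),\qquad
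\pi(a|t,x)=\begin{cases}p(z),&a>0,\\1-p(z),&a\le0.\end{cases}
\]
The function $p$ is Lipschitz with values in $(0,1/2]$. So $\pi$ is admissible,
and its entropy $S(z)$ is bounded and continuous. Define the bounded continuous
functions
\[
\hat J(t,x)=\big((t-1)^+\big)^2\sin\big(K(z)y\big),\qquad
r=-\partial_t\hat J+\tfrac1{12}\hat J-\gamma S,\qquad h=\hat J(2,\cdot).
\]
Since $\hat J$ vanishes for $t\le1$ and the first diagonal entry of $\sigma$
vanishes for $t\ge1$,
\[
\hat q:=q_{\hat J}=\big(\tfrac1{12}-\tfrac12(a^+)^2K^2\big)\hat J-\gamma S .
\]
We have $\int_\A(a^+)^2\pi\dd a=1/(6K^2)$. Hence \eqref{eq:constraint} holds,
and $\tilde\sigma^\pi$ is Lipschitz in $x$. By Theorems~\ref{thm:q}(i)
and~\ref{thm:main}(iii), $\hat J$ and $\hat q$ are the value function and the
q-function of $\pi$.

Start from $t=0$ and $x=0$, with the grid $\{0,2\}$. The action $a_0$ is
uniform on $[-1,1]$. On $[1,2]$ the first coordinate of $X$ equals
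$Z=\int_0^1(1-u)\dd W^{(1)}_u\sim\mathcal N(0,1/3)$, and the second equals
$a_0^+W^{(2)}_s$. Put $\kappa=a_0^+K(Z)$. This variable is independent of
$W^{(2)}$, and $\E\kappa=\frac14\E e^{Z^4}=\infty$. By \eqref{eq:ito1}, which
here holds up to time $T$,
\[
M_2=\kappa U,\qquad
U=\int_1^2(u-1)^2\cos\big(\kappa W^{(2)}_u\big)\dd W^{(2)}_u .
\]
It\^o's isometry gives
\[
\E[U^2\mid\kappa]=\int_1^2(u-1)^4\,\frac{1+e^{-2\kappa^2u}}2\dd u
\ge\frac1{10}.
\]
The integrand defining $U$ is bounded by one, so the Burkholder--Davis--Gundy
inequality gives $\E[U^4\mid\kappa]\le C$ for an absolute constant $C$. By
H\"older's inequality,
\[
\E[U^2\mid\kappa]\le\E\big[|U|\mid\kappa\big]^{2/3}\,\E[U^4\mid\kappa]^{1/3}.
\]
Therefore $\E[|U|\mid\kappa]\ge c$ for a constant $c>0$, and
$\E|M_2|\ge c\,\E\kappa=\infty$. \qed

\subsection*{Proof of Corollary \ref{cor:erg}}

For $T>0$, consider the finite-horizon problem with $h=\hat J$ and the
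candidate $\hat J_T(t,x)=\hat J(x)+\hat V(T-t)$. Then
$q_{\hat J_T}=q_{\hat J}-\hat V$, and the process \eqref{eq:M} started at time
$0$ is the present $M$ plus the constant $\hat VT$. So (i) follows from
Theorem~\ref{thm:q}(i).

In (ii), Theorem~\ref{thm:q}(ii) gives $\hat q=q_{\hat J_T}$ at $t=0$. Neither
side depends on time, so this holds for all $t$. By Theorems~\ref{thm:q}(i)
and~\ref{thm:main}(iii),
\[
\E\Big[\int_0^TR^\pi(\tilde X^\pi_s)\dd s+\hat J(\tilde X^\pi_T)\Big]
=\hat J(x)+\hat VT .
\]
Dividing by $T$ and using the first condition in \eqref{eq:erg} gives
$V(\pi)=\hat V$. The second condition then says that $\hat J$ is a value
function of $\pi$ with q-function $\hat q$. In (iii),
Theorem~\ref{thm:main}(iv) gives the same display with $\pi'$ in place of $\pi$
and ``$\le$'' in place of ``$=$''. Dividing by $T$ gives
$V(\pi')\le\hat V$. \qed

\begin{thebibliography}{99}

\bibitem[Asero et~al.(2026)]{ABCP26}
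M.~Asero, E.~Bandini, A.~Cosso, and L.~Perelli. Continuous-time q-learning with
nonsmooth value functions: a BSDE approach. arXiv:2610.20169, 2026.

\bibitem[Bielecki et~al.(2026)]{BMY26}
T.~R. Bielecki, T.~Mastrolia, and H.~Yan. Continuous-time reinforcement
learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

\bibitem[Fleming and Soner(2006)]{FS06}
W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity
Solutions}. Springer, second edition, 2006.

\bibitem[Gao et~al.(2024)]{GLZ24}
X.~Gao, L.~Li, and X.~Y. Zhou. Reinforcement learning for jump-diffusions, with
financial applications. arXiv:2405.16449, 2024.

\bibitem[Jia(2024)]{Jia24}
Y.~Jia. Continuous-time risk-sensitive reinforcement learning via quadratic
variation penalty. arXiv:2404.12598, 2024.

\bibitem[Jia et~al.(2025)]{JOZ25}
Y.~Jia, D.~Ouyang, and Y.~Zhang. Accuracy of discretely sampled stochastic
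policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.

\bibitem[Jia and Zhou(2022a)]{JZ22a}
Y.~Jia and X.~Y. Zhou. Policy evaluation and temporal-difference learning in
continuous time and space: A martingale approach. \emph{Journal of Machine
Learning Research}, 23(154), 2022a.

\bibitem[Jia and Zhou(2022b)]{JZ22b}
Y.~Jia and X.~Y. Zhou. Policy gradient and actor-critic learning in continuous
time and space: Theory and algorithms. \emph{Journal of Machine Learning
Research}, 23(275), 2022b.

\bibitem[Jia and Zhou(2023)]{JZ23}
Y.~Jia and X.~Y. Zhou. q-Learning in continuous time. \emph{Journal of Machine
Learning Research}, 24(161):1--61, 2023. arXiv:2207.00713.

\bibitem[Jia and Zhou(2025)]{JZerr}
Y.~Jia and X.~Y. Zhou. Erratum to ``q-Learning in continuous time'', 2025.
\url{https://www.jmlr.org/papers/volume24/22-0755/erratum.pdf}.

\bibitem[Kakade and Langford(2002)]{KL02}
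S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Krylov(1980)]{Kry80}
N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem[Liu(2026)]{Liu26}
J.~Liu. Continuous-time reinforcement learning for $N$-player stochastic
differential games with exploratory policies. arXiv:2607.19928, 2026.

\bibitem[Wang et~al.(2020)]{WZZ20}
H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous
time and space: A stochastic control approach. \emph{Journal of Machine
Learning Research}, 21(198):1--34, 2020.

\bibitem[Yong and Zhou(1999)]{YZ99}
J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB
Equations}. Springer, 1999.

\bibitem[Zhao et~al.(2023)]{ZTY23}
H.~Zhao, W.~Tang, and D.~D. Yao. Policy optimization for continuous
reinforcement learning. arXiv:2305.18901, 2023.

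\end{thebibliography}
\end{document}
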